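# CLOSED MULTICLASS QUEUEING NETWORKS: POLYHEDRAL APPROXIMATIONS OF ACHIEVABLE PERFORMANCE, UNIFORM IN THE POPULATION

Claude

*Autonomous unpublished manuscript*

We study sequencing and routing in closed networks with $R$ classes, $K$ customers, single server stations and exponential service times. Preemption, idling and randomization are allowed. The optimal throughput differs from the bottleneck bound only at order $1/K$, so a better bound must be accurate on that scale. We prove that the higher order linear programs of Bertsimas, Paschalidis and Tsitsiklis, with sign constraints placed on factorial moments, reach this scale at an order that does not grow with $K$.

At any order $d\ge(R/\varepsilon)^C$, every feasible solution is matched by a policy, in steady state, with at most $(1+\varepsilon)K$ customers. The throughputs agree up to a factor $1+\varepsilon/K$, and the distributions of the normalized queue lengths agree within Wasserstein distance $\varepsilon$. The constant $C$ is absolute, so the order is also independent of the service rates and the routing. The policy is shown to exist but is not constructed. An order at least linear in $R$ is necessary.

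For a fixed network and throughput objective no extra customers are needed: the error of the $d$th order bound is $O(1/(Kd^{\,b}))$ for an absolute $b>0$. We deduce that the optimal throughput loss, multiplied by $K$, converges. Under fixed irreducible routing we identify the limit by a variational formula of Brownian type, for any number of bottlenecks.

## 1. Introduction.

A *closed multiclass queueing network* circulates a fixed population of $K$ customers among $R$ classes that compete for servers. The same model describes an open network that admits at most $K$ customers, with the arrival stream treated as one more station. Its achievable performance is described exactly by a linear program on the state space, which has on the order of $K^{R-1}$ points.

Bertsimas, Paschalidis and Tsitsiklis (1994), abbreviated BPT below, proposed a sequence of relaxations based on polynomial potential functions. The $d$th relaxation has $O(R^{d+1})$ variables, whatever the population. They observed that the first one is very accurate in closed examples, and they left open how much the higher orders can achieve.

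Convergence for fixed $K$ does not answer this question, since order $K$ simply reproduces the state space. Neither does an error estimate such as $O(1/d)$, since the bottleneck bound already has relative error at most $(R-1)/K$. What matters is whether a relaxation of *bounded* order can have an error that is a small fraction of $1/K$, for every $K$.

Our first contribution is to show that it can, if a small fraction of extra customers is allowed (Theorem 4.1). At an order polynomial in $R/\varepsilon$, every feasible point of the relaxation is nearly the performance of a policy with at most $(1+\varepsilon)K$ customers. Throughputs lose only a factor $1+\varepsilon/K$. The distribution of the normalized queue lengths is preserved within $\varepsilon$, which covers their means and variances. No heavy traffic condition is imposed, and the ratios of the service rates and routing probabilities are unrestricted. Linear growth of the order in $R$ cannot be avoided (Theorem 3.1).

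Our second contribution concerns a fixed network and throughput objective. Here the extra customers can be dispensed with, and the error of the $d$th order bound is $O(1/(Kd^{\,b}))$ for all $K$ and $d$ (Theorem 5.1). The same argument shows that the scaled optimal loss has a limit. For fixed irreducible routing we give a formula for it (Theorem 5.2).

Our third contribution is the approximation method. Approximating the optimal value function uniformly by a polynomial creates an error in the drift that does not shrink with $K$. We construct instead a polynomial whose gradient has Bernstein coefficients that are *averages of values* of the original gradient (Lemma 4.3). Averaging preserves every fluid scale inequality exactly, so errors enter only through terms that already carry a factor $1/K$.

*Literature review.* Quadratic potential function bounds are due to BPT and to Kumar and Kumar (1994). The closest work on closed networks is that of Jin, Ou and Kumar (1997), who obtain from quadratic functions bounds that are valid for all populations, together with bounds on the asymptotic loss. Bertsimas and Niño-Mora (2000) give a hierarchy for restless bandits whose last level is exact. Convergence of moment relaxations for a fixed control problem on a compact set is studied by Lasserre, Henrion, Prieur and Trélat (2008). We know of no earlier convergence result for the BPT hierarchy that is uniform in the population on the scale $1/K$. Papadimitriou and Tsitsiklis (1999) show that exact optimal control of closed networks with routing decisions is EXP-complete.

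Brownian models of closed networks were proposed by Harrison and Wein (1990) for two stations and by Chevalier and Wein (1993) for several. Kumar (2000) proves asymptotic optimality in the two-station case. For open networks with discounted costs, Budhiraja and Ghosh (2012) prove convergence of value functions under structural assumptions. Ata, Guang, Harrison and Si (2026) give recent policies based on diffusion models.

Several of our tools are classical. Mollifying subsolutions is a standard device in stochastic control [see Krylov (2000)]. The extension formula in Lemma 4.3 is that of McShane (1934), and the use of Bernstein coefficients to certify positivity goes back to Bernstein and Pólya. Our reading of the hierarchy in terms of sampled customers follows the theory of finite exchangeability [Diaconis and Freedman (1980)].

*Structure of the paper.* Section 2 defines the model and the relaxations. Section 3 treats a cyclic network, where low orders are inaccurate. Section 4 proves the main theorem, Section 5 considers a fixed network, and Section 6 lists what remains open.

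## 2. Problem formulation.

There are $R\ge2$ classes, each belonging to one of $N\le R$ single server stations. Service is provided through a finite set of *activities*. Activity $a$ serves a customer of class $r(a)$, at that class's station $\sigma(a)$, with exponential rate $\mu_a$. It then sends the customer to class $s$ with probability $p_{as}$. Fixed routing corresponds to one activity per class, and routing decisions to several. Let $A_i$ be the set of activities at station $i$, let $e_r$ be the $r$th unit vector, and put

$$v_a=\mu_a\Big(\sum_s p_{as}e_s-e_{r(a)}\Big),\qquad S_k=\Big\{n\in\mathbb Z_+^R:\ \sum_r n_r=k\Big\}.$$

A *policy* divides the effort of each server, as a function of the state $n\in S_K$, between idleness and activities whose class is nonempty. A *regime* is a policy together with an invariant distribution $\pi$. We write $u_a$ for the mean effort given to $a$, so that its throughput is $\mu_au_a$.

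Let $w_i(n)$ be the probability that the state is $n$ and station $i$ is idle. Let $y_a(m)$, for $m\in S_{K-1}$, be the probability that $a$ is in progress and the other customers are in state $m$. Then

$$\sum_n\pi(n)=1,\qquad \pi(n)=w_i(n)+\sum_{a\in A_i}y_a(n-e_{r(a)}),\tag{1}$$

$$\sum_{a,m}y_a(m)\sum_s v_{as}\,h(m+e_s)=0\qquad\text{for all }h:S_K\to\mathbb R,\tag{2}$$

where $y_a$ vanishes outside $S_{K-1}$. Conversely, a nonnegative solution of (1) and (2) defines a regime, in which $a$ receives the share $y_a(n-e_{r(a)})/\pi(n)$ whenever $\pi(n)>0$.

For real weights $c_a$, let $J_K$ be the maximum of $c\cdot u$ over regimes. Under fixed irreducible routing this is the optimal weighted throughput considered by BPT. It is nondecreasing in $K$, because an extra customer can be left unserved.

**2.1. *The relaxations.*** Let $\Delta$ be the probability simplex in $\mathbb R^R$, $o$ its barycenter and $\mathbb A$ its affine hull. Gradients are taken within $\mathbb A$, and $|\cdot|$ is the Euclidean norm. A polynomial $F$ on $\mathbb A$ of degree at most $k$ has a unique expansion

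$$F(z)=\sum_{\alpha\in S_k}F[\alpha]\,b_\alpha(z),\qquad b_\alpha(z)=\frac{k!}{\alpha!}z^\alpha .$$

We need two facts about the *Bernstein coefficients* $F[\alpha]$. First, if $\deg F\le d\le k$ and $n\in S_k$, then

$$F[n]=E\,F[\alpha],\tag{3}$$

where $\alpha$ counts the classes of $d$ customers drawn from $n$ without replacement. This holds because a subsample of an independent sample is an independent sample. In particular, $F[n]$ is a polynomial in $n$ of degree at most $d$.

Second, if $\deg F\le K$ and $m\in S_{K-1}$, then

$$F[m+e_r]=\Big(F+\frac1K(e_r-z)\cdot\nabla F\Big)[m],\qquad \sum_s v_{as}F[m+e_s]=\frac1K(v_a\cdot\nabla F)[m].\tag{4}$$

The first identity follows by differentiating the homogeneous expansion of degree $K$ and using Euler's formula. The second follows from the first, since $\sum_sv_{as}=0$.

For $1\le d<K$, the program $\mathrm{LP}(K,d)$ has nonnegative variables $\nu(\alpha)$, $w_i(\alpha)$, $y_a(\alpha)$, indexed by $\alpha\in S_d$. With the notation $\langle\nu,F\rangle=\sum_\alpha\nu(\alpha)F[\alpha]$, its constraints are $\langle\nu,1\rangle=1$ and

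$$\langle\nu,F\rangle=\langle w_i,F\rangle+\sum_{a\in A_i}\Big\langle y_a,\ F+\frac1K(e_{r(a)}-z)\cdot\nabla F\Big\rangle\qquad(\deg F\le d,\ 1\le i\le N),\tag{5}$$

$$\sum_a\langle y_a,\ v_a\cdot\nabla H\rangle=0\qquad(\deg H\le d+1).\tag{6}$$

For $d\ge K$, we let $\mathrm{LP}(K,d)$ be the exact system (1) and (2), with $\nu=\pi$. In both cases $u_a=\sum_\alpha y_a(\alpha)$, and $J_{K,d}$ is the maximum of $c\cdot u$.

By (3) and (4), sampling $d$ customers turns every regime into a feasible solution. The variables are linear combinations of the moments used by BPT, and (6) collects the equations given by their potential functions of degree at most $d+1$. Our sign constraints apply to factorial moments, which is slightly stronger than applying them to ordinary moments. For $d=1$ and fixed routing, the addition is $I_{rr}\ge\lambda_r/\mu_r$ in their notation.

**2.2. *The scale of the problem.*** Let $J_\infty$ be the bottleneck bound, that is, the maximum of $c\cdot u$ subject to $u\ge0$, $\sum_au_av_a=0$ and $\sum_{a\in A_i}u_a\le1$ for all $i$. Then

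$$\frac{K}{K+R-1}\,J_\infty\le J_K\le J_{K,d}\le J_\infty.\tag{7}$$

For the last inequality take $F=1$ and $H$ linear. For the first, take an optimal $u$ for $J_\infty$, let $\pi$ be uniform, and set $y_a(m)=u_a/|S_K|$. When $J_\infty>0$, we define the scaled losses

$$\ell_K=K(1-J_K/J_\infty),\qquad \ell_{K,d}=K(1-J_{K,d}/J_\infty).$$

They satisfy $0\le\ell_{K,d}\le\ell_K\le R-1$.

Finally, for a distribution $\nu$ on $S_k$, write $\nu(f)=\sum_\alpha\nu(\alpha)f(\alpha/k)$. The Wasserstein distance $W(\nu,\pi)$ is the supremum of $\nu(f)-\pi(f)$ over 1-Lipschitz functions $f$ on $\mathbb A$.

## 3. A simple cyclic network.

We begin with an example in which the higher orders are needed. Customers visit $R$ stations in cyclic order, with one class per station and unit service rates. Take $c_r=1/R$, so that $J_\infty=1$.

**THEOREM 3.1.** *In the cyclic network $\ell_K\to R-1$, whereas $\limsup_{K\to\infty}\ell_{K,d}\le d$ for each fixed $d$.*

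PROOF. Idling cannot make any service completion occur earlier, so the nonidling policy is optimal. Its invariant distribution is uniform, which gives $J_K=K/(K+R-1)$.

Let $K>d$, $t=1/K$ and $\gamma=J_{K,d}$. By (3), (4) and linear programming duality, there are functions $p_r\ge0$ on $S_d$ and $h$ on $S_{d+1}$ such that $\sum_rp_r\le\gamma$ and

$$\frac1R+h(\alpha+e_{r+1})-h(\alpha+e_r)\le(1-td)\,p_r(\alpha)+t\sum_s\alpha_s\,p_r(\alpha-e_s+e_r).\tag{8}$$

By raising $p_1$ we may assume that $\sum_rp_r=\gamma$. Put $X(\beta)=\sum_rp_r(\beta+e_r)$ for $\beta\in S_{d-1}$. Summing (8) over $r$ gives

$$1\le(1-td)\gamma+t\sum_s\alpha_sX(\alpha-e_s).\tag{9}$$

Since $\gamma\le1$ and $X\le R$, the slack in (9) is $O(t)$, and hence so is the slack in each inequality (8). Thus

$$p_r(\alpha)=1/R+h(\alpha+e_{r+1})-h(\alpha+e_r)+O(t).$$

Add this relation at $\alpha=\beta+e_r$ and at $\alpha=\beta+e_{r+1}$, and sum over $r$. The terms $h(\beta+2e_{r+1})-h(\beta+2e_r)$ telescope, so $X(\beta)\le2+O(t)$. Now (9) yields $1-\gamma\le td+O(t^2)$. □

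DISCUSSION. In this example the first order bound is within $O(1/K)$ of the optimum, yet it detects at most a fraction $1/(R-1)$ of the limiting loss.

## 4. Closed networks: Uniform polyhedral approximation.

In this section $C$ denotes absolute constants, which may change from line to line.

**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Consider any network of Section 2, any $K\ge1$, any $0<\varepsilon\le1$ and any $d\ge(R/\varepsilon)^C$. For every feasible solution of $\mathrm{LP}(K,d)$, with performance $(u,\nu)$, there is a regime with $L$ customers, $K\le L\le(1+\varepsilon)K$, whose performance $(u',\pi)$ satisfies*

$$u'=\frac{u}{1+\varepsilon/K},\qquad W(\nu,\pi)\le\varepsilon .$$

*In particular, for all weights $c$,*

$$J_K\le J_{K,d}\le(1+\varepsilon/K)\,J_{\lfloor(1+\varepsilon)K\rfloor}.\tag{10}$$

We work on the dual side. An optimal dual solution for $L$ customers is first smoothed, and then converted into a dual solution of $\mathrm{LP}(K,d)$.

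**4.1. *Smooth certificates.*** Let $\Delta_\delta$ be the set of points of $\mathbb A$ within distance $\delta$ of $\Delta$. We have $|z-o|\le1$ on $\Delta$. On $\Delta_{1/2}$, which has diameter less than 3, both $|z-o|$ and $|e_r-z|$ are at most 2.

DEFINITION 4.1. Fix $c$, and let $t>0$ and $M\ge2$. A *$(t,M)$-certificate of value $\gamma$* consists of smooth functions $H,P_0,\dots,P_N$ on $\Delta_{1/M}$ such that

$$P_i\ge0,\qquad\sum_{i=0}^NP_i=\gamma,\qquad|\nabla P_i|\le M\gamma,\qquad\|\nabla^2P_i\|\le M^2\gamma,\tag{11}$$

$$c_a+v_a\cdot\nabla H\le P_{\sigma(a)}+t\,(e_{r(a)}-o)\cdot\nabla P_{\sigma(a)}\qquad\text{for all }a.\tag{12}$$

Here $H$ is a potential function, $P_i$ for $i\ge1$ is a price for the time of server $i$, and $P_0$ accounts for a reward that depends on the state. No bound on $H$ is required. This is why the rates and the routing will not enter our estimates.

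We use a smooth probability density $\varphi_\delta$ supported in the ball of radius $\delta$ in the tangent space of $\mathbb A$. It is the convolution of two uniform densities and one smooth density, each on the ball of radius $\delta/3$. The ratio of surface to volume for that ball is at most $3R/\delta$. Hence, if $|F|\le1$, the first and second derivatives of $F*\varphi_\delta$ along unit vectors are bounded by $3R/\delta$ and $(3R/\delta)^2$.

**LEMMA 4.2.** *Let $K<L$, $\kappa=1-K/L$ and $M=6R^2/\kappa$. Let $f$ be 1-Lipschitz on $\mathbb A$ and nonnegative on $\Delta$. Let $\gamma$ be the maximum of $c\cdot u+\pi(f)$ over regimes with $L$ customers. Then there is a $(1/K,M)$-certificate whose value lies between $\gamma$ and $\gamma(1+2R^2M^2/K^2)$, and for which $|P_0-f|\le3\kappa+2/\sqrt L$. If $f=0$, then $P_0=0$.*

PROOF. Put $p_0(n)=f(n/L)$. Duality for (1) and (2) gives functions $h$ and $p_1,\dots,p_N\ge0$ on $S_L$ with $\sum_{i=0}^Np_i\le\gamma$ and

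$$c_a+\sum_sv_{as}h(m+e_s)\le p_{\sigma(a)}(m+e_{r(a)}),\qquad m\in S_{L-1}.$$

Raise $p_1$ so that $\sum_{i=0}^Np_i=\gamma$. Define

$$U=\frac1L\sum_nh(n)b_n,\qquad F_i=\sum_np_i(n)b_n,\qquad Q_i=F_i+\frac1L(o-z)\cdot\nabla F_i .$$

By (4), $Q_i(z)$ is the mean of $p_i(n)$ when $L-1$ customers draw their classes independently from $z$ and one draws its class uniformly. Thus $0\le F_i,Q_i\le\gamma$ and $\sum_iQ_i=\gamma$ on $\Delta$. For this random $n$ we have $E|n/L-z|\le2/\sqrt L$, so $|Q_0-f|\le2/\sqrt L$.

Multiply the dual inequality by $b_m(z)$ and sum over $m$. By (4),

$$c_a+v_a\cdot\nabla U\le Q_{\sigma(a)}+\frac1L(e_{r(a)}-o)\cdot\nabla F_{\sigma(a)}\qquad\text{on }\Delta.\tag{13}$$

Let $\delta=\kappa/(2R)$, let $\xi$ have density $\varphi_\delta$, and define

$$\mathcal AF(z)=E\,F\big(o+(1-\kappa)(z-o)+\xi\big).$$

For $z\in\Delta_\delta$, each coordinate of the argument is at least $\kappa/R-2\delta=0$, so the argument lies in $\Delta$. It also lies within $3\kappa$ of $z$. Since $\nabla\mathcal AF=(K/L)\mathcal A\nabla F$, averaging (13) gives, with $H=(L/K)\mathcal AU$,

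$$c_a+v_a\cdot\nabla H\le\mathcal AQ_{\sigma(a)}+\frac1K(e_{r(a)}-o)\cdot\nabla\mathcal AF_{\sigma(a)}.$$

It remains to replace $F_i$ by $Q_i$ in the last term. We have

$$L(Q_i-F_i)=\operatorname{div}\big((o-z)F_i\big)+(R-1)F_i .$$

The derivative bounds for $\varphi_\delta$, with $3R/\delta=M$, therefore give $|\nabla\mathcal A(Q_i-F_i)|\le2RM^2\gamma/L$. The functions $P_0=\mathcal AQ_0$ and $P_i=\mathcal AQ_i+2RM^2\gamma/K^2$, $i\ge1$, have all the stated properties. □

**4.2. *Polynomials whose coefficients are averages.*** The next lemma is the central step.

**LEMMA 4.3.** *Let $M\ge2$, and let $H$ and $P=(P_0,\dots,P_N)$ be smooth on $\Omega=\Delta_{1/M}$, with $P$ satisfying (11). Let $0<\zeta\le1/(RM)$ and $d\ge CR^2\zeta^{-9}$. Then there are polynomials $H^*$ and $P^*$, of degrees at most $d+1$ and $d$, with the following properties for every $\alpha\in S_d$.*

(a) *There is a probability measure $m_\alpha$ on $\Omega$ such that*

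$$(\nabla H^*,P^*)[\alpha]=\int(\nabla H,P)\,dm_\alpha,\qquad\int|z-\alpha/d|\,dm_\alpha(z)\le C\zeta RM .$$

(b) *For all $r$ and $i$,*

$$\Big|\big((e_r-z)\cdot\nabla P_i^*\big)[\alpha]-(e_r-\alpha/d)\cdot\nabla P_i(\alpha/d)\Big|\le C\zeta RM^2\gamma .$$

PROOF. *Step 1: two scalar estimates.* Let $k=\lceil11/\zeta^2\rceil$. For a bounded measurable function $\psi$ on $\mathbb A$, put $\psi^G(z)=E\,\psi(z+\zeta\xi)$, where $\xi$ is now a standard Gaussian tangent vector. Let $\psi^T$ be the Taylor polynomial of $\psi^G$ of degree $k$ at $o$. We claim that, if $|\psi|\le1$,

$$|\psi^T-\psi^G|\le\zeta,\qquad|\nabla\psi^T-\nabla\psi^G|\le\zeta\qquad\text{on }\Delta.\tag{14}$$

Indeed, $\psi^G$ is entire, and its modulus at a point with imaginary part $y$ is at most $\exp(|y|^2/2\zeta^2)$. By Cauchy's estimate, $\psi^G$ and its derivatives along real unit vectors are bounded by $\exp(5/\zeta^2)$ when $|y|\le2$. Expand these functions along the complex line $o+x(z-o)$, $|x|\le2$. The remainders at $x=1$ are at most $2^{1-k}\exp(5/\zeta^2)\le\zeta$, which proves (14).

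Next we claim that every polynomial $F$ of degree at most $k$ satisfies

$$|F[\alpha]-F(\alpha/d)|\le\zeta\|F\|,\qquad\alpha\in S_d,\tag{15}$$

where $\|F\|=\max_\Delta|F|$. Markov's inequality on the segment from $z$ to $y$ gives $|(y-z)\cdot\nabla F(z)|\le2k^2\|F\|$ for $y,z\in\Delta$. Since $\Delta$ contains a ball of radius $1/R$, it follows that $|\nabla F|\le2Rk^2\|F\|$. Applying this twice gives $\|\nabla^2F(z)\|\le4R^2k^4\|F\|$ on $\Delta$.

The Bernstein operator $\mathcal BF=\sum_{\alpha\in S_d}F(\alpha/d)b_\alpha$ maps the polynomials of degree at most $k$ into themselves. A multinomial frequency vector has total variance at most $1/d$, so on this space

$$\|\mathcal B-I\|\le2R^2k^4/d\le\zeta/2 .$$

Hence $\|\mathcal B^{-1}-I\|\le\zeta$. Since $F[\alpha]=(\mathcal B^{-1}F)(\alpha/d)$, this proves (15).

*Step 2: extension.* Let $\mathcal C$ be the convex hull of the values of $(\nabla H,P)$ on $\Omega$. It is compact and has dimension at most $2R$. Let $G$ be its projection on the gradient coordinates, and define on all of $\mathbb A$

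$$\bar H(z)=\min_{y\in\Omega}\Big\{H(y)+\max_{g\in G}g\cdot(z-y)\Big\}.\tag{16}$$

Since $\Omega$ is convex, the mean value theorem shows that $\bar H=H$ on $\Omega$.Moreover, $\bar H(z')-\bar H(z)\le\max_{g\in G}g\cdot(z'-z)$ for all $z,z'$. Thus $\bar H$ is Lipschitz and $\nabla\bar H\in G$ almost everywhere. Put $\bar P=P$ on $\Omega$. Outside $\Omega$, let $\bar P(z)$ be the vector of least norm for which $(\nabla\bar H(z),\bar P(z))\in\mathcal C$. Then $\Psi=(\nabla\bar H,\bar P)$ is measurable and takes its values in $\mathcal C$ almost everywhere.

*Step 3: proof of* (a). Gaussian smoothing and Taylor truncation are linear and preserve constants. Apply (14) and (15) to $\theta\cdot\Psi$, centered and rescaled, for an arbitrary vector $\theta$. This gives

$$\theta\cdot\big(\Psi^T[\alpha]-\Psi^G(\alpha/d)\big)\le3\zeta\Big(\max_{x\in\mathcal C}\theta\cdot x-\min_{x\in\mathcal C}\theta\cdot x\Big).$$

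Hence $\Psi^T[\alpha]-\Psi^G(\alpha/d)\in3\zeta(\mathcal C-\mathcal C)$.

Let $x_0$ be the centroid of $\mathcal C$. The classical Minkowski–Radon inequality says that $x_0-\mathcal C\subset(\dim\mathcal C)(\mathcal C-x_0)$. Therefore $\mathcal C-\mathcal C\subset(2R+1)(\mathcal C-x_0)$. With $\omega=3\zeta(2R+1)$, there are consequently points $x_\alpha\in\mathcal C$ such that

$$\Psi^T[\alpha]+\omega x_0=\Psi^G(\alpha/d)+\omega x_\alpha .\tag{17}$$

Define

$$(\nabla H^*,P^*)=\frac{\Psi^T+\omega x_0}{1+\omega}.$$

The first component is indeed a gradient. It is obtained from the Taylor polynomial of degree $k+1$ of the Gaussian smoothing of $\bar H$, by adding a linear function and rescaling.

By (17), the coefficient at $\alpha$ is a mixture of $\Psi(\alpha/d+\zeta\xi)$, with weight $1/(1+\omega)$, and of $x_\alpha$. When $\alpha/d+\zeta\xi\in\Omega$, the former is the value of $(\nabla H,P)$ at that point. The remaining weight is at most $\omega+\zeta M\sqrt R$. It is carried by points of $\mathcal C$, which are themselves averages of values of $(\nabla H,P)$ on $\Omega$. This defines $m_\alpha$, and its mean distance from $\alpha/d$ is at most $\zeta\sqrt R+3(\omega+\zeta M\sqrt R)$.

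*Step 4: proof of* (b). For $z\in\Delta$ and almost every $y\in\mathbb A$,

$$|\bar P_i(y)-P_i(z)-\nabla P_i(z)\cdot(y-z)|\le2M^2\gamma\,|y-z|^2 .$$

For $|y-z|\le1/M$ this is Taylor's theorem. Otherwise it follows from $0\le\bar P_i\le\gamma$ and $|\nabla P_i|\le M\gamma$.

Since $\nabla\bar P_i^G(z)=\zeta^{-1}E[\xi\,\bar P_i(z+\zeta\xi)]$, we obtain $|\nabla\bar P_i^G-\nabla P_i|\le2\zeta RM^2\gamma$ on $\Delta$. By (14), Taylor truncation adds an error of at most $\zeta\gamma$, and in particular $|\nabla\bar P_i^T|\le4M\gamma$. Division by $1+\omega$ adds at most $4\omega M\gamma$. Finally, apply (15) to $(e_r-z)\cdot\nabla P_i^*$, which has degree at most $k$ and is bounded by $8M\gamma$ on $\Delta$. □

**4.3. *From certificates to the relaxation.***

**LEMMA 4.4.** *Let $0<\eta\le1$ and $K>d\ge(RM/\eta)^C$. Suppose that a $(1/K,M)$-certificate of value $\gamma$ is given, and that $f$ is $\Lambda$-Lipschitz with $f\le P_0$ on $\Delta_{1/M}$. Then every feasible solution of $\mathrm{LP}(K,d)$ satisfies*

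$$c\cdot u+\nu(f)\le\gamma(1+\eta/K)+\Lambda\eta .$$

PROOF. Put $t=1/K$ and $\zeta=\eta/(C_1R^2M^3)$, where $C_1$ is a large absolute constant. For $C$ large enough, $t\le\zeta$ and $d$ meets the requirement of Lemma 4.3.

On $\Delta_{1/(2M)}$ define $\hat P(z)=P(z+t(z-o))$. This function satisfies (11) with $2M$ in place of $M$. Write $i=\sigma(a)$, $r=r(a)$ and $\chi_a(z)=(e_r-z)\cdot\nabla\hat P_i(z)$. Taylor's theorem turns (12) into

$$c_a+v_a\cdot\nabla H-\hat P_i\le t\chi_a+Ct^2M^2\gamma .\tag{18}$$

The function $\chi_a$ is $CM^2\gamma$-Lipschitz.

Apply Lemma 4.3 to $(H,\hat P)$, and integrate (18) against $m_\alpha$. By part (a), the left side becomes *exactly* $c_a+(v_a\cdot\nabla H^*-P_i^*)[\alpha]$. The right side is at most $t\chi_a(\alpha/d)+Ct\zeta RM^3\gamma$. Part (b) and the choice of $\zeta$ now give

$$c_a+(v_a\cdot\nabla H^*)[\alpha]\le\big(P_i^*+t(e_r-z)\cdot\nabla P_i^*\big)[\alpha]+t\eta\gamma/R .$$

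Part (a) also gives $P_i^*[\alpha]\ge0$ and $\sum_{i=0}^NP_i^*[\alpha]=\gamma$.

Multiply the last display by $y_a(\alpha)$ and sum. Using (5), (6) and $\sum_au_a\le N\le R$, we find

$$c\cdot u\le\sum_{i=1}^N\langle\nu,P_i^*\rangle+t\eta\gamma=\gamma(1+t\eta)-\langle\nu,P_0^*\rangle .$$

By (a) once more, $P_0^*[\alpha]\ge f(\alpha/d)-\Lambda(2t+C\zeta RM)\ge f(\alpha/d)-\Lambda\eta$. □

PROOF OF THEOREM 4.1. If $K\le d$, the program is exact. Slowing every activity by the factor $1+\varepsilon/K$ leaves the invariant distribution unchanged and gives the required regime.

Suppose that $K>d$. Set $L=K+\lceil\varepsilon K/20\rceil$ and $\eta=\varepsilon/10$. For $C$ large, the parameters of Lemma 4.2 satisfy

$$\frac{\varepsilon}{22}\le\kappa\le\frac{\varepsilon}{10},\qquad M\le\frac{132R^2}{\varepsilon},\qquad\frac{2R^2M^2}{K}\le\eta,\qquad\frac2{\sqrt L}\le\eta,$$

and $d$ is large enough for Lemma 4.4.

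Take any $c$ and any 1-Lipschitz $f$ with $\min_\Delta f=0$. Let $\gamma(c,f)\ge0$ be the maximum of $c\cdot u'+\pi(f)$ over regimes with $L$ customers. Apply Lemma 4.2, and then Lemma 4.4 to the function $f-3\kappa-2/\sqrt L$. We obtain

$$c\cdot u+\nu(f)\le(1+\eta/K)^2\gamma(c,f)+3\kappa+2\eta\le(1+\varepsilon/K)\,\gamma(c,f)+\varepsilon/2 .$$

Put $\tilde u=u/(1+\varepsilon/K)$. Since $\nu(f)\le2$ and $K\ge4$, it follows that

$$c\cdot\tilde u+\nu(f)\le\gamma(c,f)+\varepsilon .$$

This inequality is unchanged when a constant is added to $f$, so it holds for every 1-Lipschitz $f$.

The solutions of (1) and (2) with $L$ customers form a compact convex set. The minimax theorem therefore provides a single regime $(u',\pi)$ such that

$$c\cdot(\tilde u-u')+\nu(f)-\pi(f)\le\varepsilon$$

for all $c$ and all 1-Lipschitz $f$. Since $c$ is unrestricted, $u'=\tilde u$. Hence also $W(\nu,\pi)\le\varepsilon$. □

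REMARK 1. At order $d=\lceil(R/\varepsilon)^C\rceil$, the program has $(R/\varepsilon)^{O(R)}$ variables per activity, and for $K>d$ the population enters only through the coefficient $1/K$. For fixed $R$ and rational data, it is thus solved in time polynomial in $1/\varepsilon$, $\log K$ and the length of the data. By Theorem 3.1, (10) cannot hold for all networks and populations unless $d\ge(R-1)/(1+\varepsilon)-\varepsilon$.

REMARK 2. For most populations the extra customers are unnecessary. Suppose that $J_\infty>0$, fix $K_0$, and let $j=\lfloor2\varepsilon K_0\rfloor$. By monotonicity and (7),

$$\sum_{K_0<K\le2K_0}(J_{K+j}-J_K)\le j\,(J_\infty-J_{K_0})\le2\varepsilon(R-1)J_\infty .$$

Together with (10), this shows that the average of $\ell_K-\ell_{K,d}$ over $K_0<K\le2K_0$ is at most $4R\varepsilon$, in every network.

## 5. Extensions: A fixed network in heavy traffic.

We now fix the network and the weights, and scale $c$ so that $J_\infty=1$. Constants in $O(\cdot)$ may depend on the network and on $c$. The optimal dual solutions of the bottleneck program form the nonempty polyhedron

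$$D=\Big\{(g,p):\ p\ge0,\ \ \sum_{i=1}^Np_i=1,\ \ c_a+v_a\cdot g\le p_{\sigma(a)}\ \text{for all }a\Big\},$$

where $g$ ranges over tangent vectors. Put $q_i(g)=\max\{0,\max_{a\in A_i}(c_a+v_a\cdot g)\}$. Weak duality gives $\sum_iq_i(g)\ge1$, so $p=q(g)$ on $D$.

**5.1. *Convergence without extra customers.***

**THEOREM 5.1.** *There is an absolute constant $b>0$ such that, for each fixed network and $c$ with $J_\infty=1$,*

$$0\le J_{K,d}-J_K=O\Big(\frac1{K\,d^{\,b}}\Big)\qquad\text{uniformly in }K,d\ge1 .$$

*Moreover, $\ell_\infty=\lim_{K\to\infty}\ell_K$ exists.*

PROOF. Let $0<\delta\le1/4$ and $K\ge\delta^{-4}$. Put $K_1=\lfloor(1-\delta)K\rfloor$ and $\tau=1/K_1$. Apply Lemma 4.2 to the populations $K_1<K$, with $f=0$. We obtain a $(\tau,M)$-certificate $(H,P)$ with $M$ of order $1/\delta$ and $P_0=0$. We omit this zero coordinate. Note that $\tau M^3=O(\delta)$, and that the value $\gamma$ satisfies

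$$J_K\le\gamma\le1-\tau\big(\ell_K-O(\delta)\big).$$

We first construct a nearby pair that satisfies the bottleneck constraints exactly. By (7), (11) and (12), each value of $(\nabla H,P)$ violates the constraints of $D$ by $O(\tau M)$. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation. All these values therefore lie within $O(\tau M)$ of a compact convex subset of $D$.

Let $G$ be the projection of this subset on the $g$ coordinates. Define $\bar H$ by (16), with this $G$ and with $\Omega=\Delta_{1/M}$. Then $\nabla\bar H\in G$ almost everywhere, and the mean value theorem gives $|\bar H-H|=O(\tau M)$ on $\Omega$.

Let $\varphi=\varphi_{1/(3M)}$. On $\Delta_{2/(3M)}$ we have $|\nabla(\bar H*\varphi)-\nabla(H*\varphi)|=O(\tau M^2)$. Also, $(\nabla(H*\varphi),P*\varphi)$ is within $O(\tau M)$ of $D$, by convexity. Since $q$ is Lipschitz and $p=q(g)$ on $D$,

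$$\big|q(\nabla(\bar H*\varphi))-P*\varphi\big|=O(\tau M^2).$$

On $\Delta_{1/(3M)}$ define

$$H^0=\bar H*\varphi*\varphi,\qquad P^0=q(\nabla(\bar H*\varphi))*\varphi,\qquad H^1=H*\varphi*\varphi,\qquad P^1=P*\varphi*\varphi .$$

The pair $(H^1,P^1)$ still satisfies (12) with parameter $\tau$, and

$$(\nabla H^0,P^0)\in D,\qquad|\nabla P^0-\nabla P^1|=O(\tau M^3)=O(\delta).\tag{19}$$

Both $P^0$ and $P^1$ have first derivatives $O(M)$ and second derivatives $O(M^2)$.

Now take any $L\ge K$, put $t=1/L$, and form the mixture

$$\frac t\tau\,(H^1,P^1)+\Big(1-\frac t\tau\Big)(H^0,P^0).$$

By (19), it satisfies (12) with parameter $t$, up to an error $O(t\delta)$. Adding this error to each price gives a $(t,O(1/\delta))$-certificate of value at most $1-t(\ell_K-O(\delta))$. We apply Lemma 4.4 with $\eta=\delta$, $f=0$ and $\Lambda=0$, and conclude that

$$\ell_L\ge\ell_{L,d}\ge\ell_K-O(\delta)\qquad\text{if }L\ge K\ge\delta^{-4}\text{ and }L>d\ge(C'/\delta)^{C}.\tag{20}$$

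Here $C\ge4$ is absolute, and $C'\ge1$ depends on the network and on $c$.

For the first assertion, we may assume that $K>d$. Take $\delta=C'd^{-1/C}$. If $\delta\le1/4$, use (20) with $L=K$. Otherwise $d$ is bounded and (7) suffices.

For the second, let $L\to\infty$ in (20), then $K\to\infty$, and then $\delta\to0$. This gives $\liminf\ell_L\ge\limsup\ell_K$. □

**5.2. *The limiting loss.*** Assume now that the routing is fixed and irreducible, so that activities are indexed by classes. The optimal solution $u^*$ of the bottleneck program is then unique and positive. Put $\lambda_r=\mu_ru_r^*$ and

$$\Gamma=\sum_{r,s}\lambda_rp_{rs}(e_s-e_r)(e_s-e_r)^{T},\qquad G=\{g:(g,q(g))\in D\}.$$

**THEOREM 5.2.** *Under fixed irreducible routing, with $J_\infty=1$,*

$$\lim_{K\to\infty}K(1-J_K)=\sup_H\ \min_{z\in\Delta}\Big\{-\frac12\operatorname{tr}\big(\Gamma\,\nabla^2H(z)\big)\Big\},\tag{21}$$

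*where $H$ ranges over the smooth functions on a neighborhood of $\Delta$ whose gradient takes its values in $G$.*

PROOF. Let $B$ be the set of stations that are fully loaded under $u^*$. By complementary slackness, every $(g,p)\in D$ has $p=0$ outside $B$ and $c_r+v_r\cdot g=p_{\sigma(r)}$ for all $r$.

For an admissible $H$, the prices $P=q(\nabla H)$ are therefore smooth, with $\nabla P_{\sigma(r)}=(\nabla^2H)v_r$. Put $\chi_r=(e_r-o)\cdot\nabla P_{\sigma(r)}$. The traffic equations $\sum_r\lambda_rp_{rs}=\lambda_s$ give

$$X:=\sum_ru_r^*\chi_r=-\tfrac12\operatorname{tr}(\Gamma\,\nabla^2H).\tag{22}$$

Consider the functions in (19). Multiply (12) for $(H^1,P^1)$ by $u_r^*$ and sum over $r$, to obtain

$$1\le\gamma+\tau\sum_ru_r^*(e_r-o)\cdot\nabla P^1_{\sigma(r)} .$$

By (19) and (22), the admissible function $H^0$ has $X\ge\ell_K-O(\delta)$ on $\Delta$. Thus the right side of (21) is at least $\ell_\infty$.

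For the converse, let $\ell$ be smaller than the right side of (21). By irreducibility, a system $v_r\cdot g=\beta_r$, $1\le r\le R$, has a unique tangent solution whenever $\sum_ru_r^*\beta_r=0$. In particular, if $\bar p$ is uniform on $B$, then $(\bar g,\bar p)\in D$ for some $\bar g$.

Choose an admissible $H$ with $X\ge\ell$ on a convex neighborhood of $\Delta$. By mixing it slightly with $\bar g\cdot z$, we may also assume that $P_i$ is bounded away from zero for $i\in B$.

Let $V$ be the space of tangent vectors $g$ such that $v_r\cdot g=p_{\sigma(r)}$ for all $r$, for some $p$ supported on $B$ with sum zero. Since $G\subset\bar g+V$, the Hessian of $H$ is constant along directions orthogonal to $V$. The same is then true of $\chi_r$, of $X$, and of the solution $g_1(z)$ of

$$v_r\cdot g_1=\chi_r-X\,\bar p_{\sigma(r)},\qquad1\le r\le R .$$

Hence the function $H_1(z)=g_1(z)\cdot(z-o)$ has gradient $g_1+g_2$, with $g_2(z)\in V$. Let $p'(z)$ be the vector associated with $g_2(z)$ in the definition of $V$, and put $P'=p'-\ell\bar p$. Then

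$$v_r\cdot\nabla H_1\le P'_{\sigma(r)}+\chi_r,\qquad\sum_iP_i'=-\ell .$$

For small $t$, the pair $(H+tH_1,\,P+tP')$ has nonnegative prices and satisfies (12) up to $O(t^2)$. Adding this error to the prices gives a $(t,M)$-certificate of value $1-t\ell+O(t^2)$, with $M$ independent of $t$. Lemma 4.4, with $t=1/K$ and $d=K-1$, now gives $\ell_\infty\ge\ell-\eta$ for every $\eta>0$. □

REMARK. The right side of (21) is the subsolution form of a Brownian control problem. The matrix $\Gamma$ is the covariance of the free motion, and the gradient constraint expresses the cost of idleness. With two bottlenecks, let $w$ solve $v_r\cdot w=1$ at the first, $v_r\cdot w=-1$ at the second, and $v_r\cdot w=0$ elsewhere. The admissible functions are then $\bar g\cdot z+F(w\cdot z)$ with $|F'|\le1/2$, so

$$\ell_\infty=\frac{w^T\Gamma w}{2(\max_rw_r-\min_rw_r)} .$$

This is a variance divided by twice the range of the workload imbalance, as in the analysis of Harrison and Wein (1990).

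## 6. Reflections.

For closed networks, the potential function hierarchy approximates achievable performance on the scale at which scheduling matters. The order required is bounded in terms of the number of classes and the accuracy alone, provided that a small fraction of extra customers is allowed.

Several questions remain. The exponent $C$ produced by our proof is large, and we have not tried to optimize it. Theorem 4.1 obtains its policy by a minimax argument, and we do not know how to compute such a policy in time polynomial in $\log K$. The extra customers were removed for each fixed network, and for most populations in every network, but not for all networks and populations with a single constant. Finally, the proof relies on a bounded population and does not cover open networks with unlimited admission.
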